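# Exact Goal Alignment in Networks of Self-Interested Bernoulli-Logistic Units

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight Maximization trains a network of stochastic units by paying each unit a private reward through its outgoing synapses. These private goals agree with the goal of the network only approximately, and the known exact correction fails in the presence of skip connections. We construct local rewards that are exactly aligned in every feedforward network of Bernoulli-logistic units, for all weights. In a single-step task, a unit that changes its policy changes its own expected reward by exactly the change in the expected return. The rewards require one forward pass and constant work per connection, with each unit sending two complex numbers to its parents.

We also prove that these rewards are small. Suppose that the spectral norms of the weight matrices entering each layer sum to at most $B$, and likewise for those leaving it. Then the rewards satisfy the standard norm bound for backpropagation with activation slope $e^{O(1+B^2)}$. Their total second moment therefore exceeds that of the rewards paid directly at the output by a factor that does not depend on the width. For densely connected or residual networks whose inter-layer matrices have norm $O(1/\text{depth})$, this factor depends on neither width nor depth. No aligned rewards can improve the order $B^2$ of the exponent.

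## 1 Introduction

Backpropagation gives every unit of a differentiable network its own error signal at the cost of one extra pass. A network of discrete stochastic units has no such derivatives to pass back. It can be trained by broadcasting the return to all units and letting each apply REINFORCE (Williams 1992). This is exact for any architecture, but the total variance grows in proportion to the number of units.

Chung (2022) proposed to give each unit a reward of its own, namely the growth in the norm of its outgoing weight. This method, *Weight Maximization*, turns the network into a game among self-interested agents, and it has recently been scaled to deep and residual networks (Chung and Du 2026). Its theory rests on *goal alignment*: a unit that pursues its own reward should also increase the return. Chung showed that alignment holds up to an error of the order of the squared outgoing weights. An importance-sampling correction removes this error when the network has no skip connections (Chung 2023). A single skip connection makes the corrected rule biased again (Section 5).

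This leaves the central question of the approach open. In the general feedforward networks of Chung (2022), where any unit may connect to any later unit, can locally computed rewards be exactly aligned without bringing back the variance of a broadcast signal?

We answer this affirmatively for Bernoulli-logistic units in single-step tasks. The obstacle is that, with skip connections, the counterfactual effects of several units on one path meet inside the nonlinearity of a common child. We remove it by adding complex noise to the child's eligibility. In expectation, the child's response to a sum of changes then factors into one term per change, and each unit can compute its own term.

Our contributions are the following:

- We give a local reward rule that agrees with Weight Maximization to first order and makes the units play an exact potential game, whose potential is the expected return. This holds for every feedforward graph and all weights (Theorem 1).
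- Under a bound $B$ on the summed spectral norms at each layer, we show that the rewards obey the norm bound of backpropagation with slope $e^{O(1+B^2)}$ (Theorem 2). The bound is independent of width. It is also independent of depth under $1/\text{depth}$ scaling or sufficiently weak coupling (Corollary 1).
- Under the same assumption, we deduce an Efron–Stein inequality for the joint activity of the network (Corollary 2).
- We show that the exponent $B^2$ has the optimal order among all aligned rewards, whether local or not (Theorem 3).

The rule uses more information than the change in the outgoing weight, and our constants are large. All results are theoretical.

## 2 Notation

As in the analysis of Chung (2022), we consider tasks with a single time step. The state $S$ takes finitely many values. The network has $N$ units with outputs $H_j\in\{0,1\}$, sampled in order:

$$
\Pr(H_j=h\mid S,H_{<j})=\pi(h\mid z_j):=\frac{e^{hz_j}}{1+e^{z_j}},\qquad z_j=\mathbf w_j\cdot\mathbf u_j .
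$$

The input vector $\mathbf u_j$ consists of features of $S$ and outputs of earlier units, and $\mathbf w_j$ is the *incoming weight*. We write $p_j=\pi(1\mid z_j)$. The weight from unit $j$ to unit $k$ is $w_{kj}$, which is zero for $k\le j$. The vector $\mathbf v_j=(w_{kj})_k$ is the *outgoing weight* of unit $j$. The imaginary unit is $\mathrm i$, and $\|\cdot\|$ is the Euclidean or spectral norm.

The environment supplies a return $G$, and we wish to maximize $J=\mathbb E[G]$. Backpropagation starts from the partial derivatives of the objective. Our starting point is a real vector $r$ of *direct rewards*, which must satisfy

$$
\mathbb E[G-r_j\mid S,H]\ \text{ does not depend on }H_j. \tag{1}
$$

The law of $(G,r)$ given $(S,H)$ has finite second moments and does not depend on the weights $\mathbf w_j$. Write $H^{j\to0}$ for $H$ with $H_j$ set to zero. Direct rewards are available in the usual settings:

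1. If the action is $H_N$, take $r_N=G$ and $r_j=0$ otherwise. Then $\|r\|=|G|$.
2. If the action $A$ is drawn from a softmax layer with weight matrix $U$, take $r_j=G\,[1-\Pr(A\mid S,H^{j\to0})/\Pr(A\mid S,H)]$. Then $\|r\|\le 2|G|\,\|U\|_F\,e^{2\|U\|_F}$.
3. If $G=f(H)$ for a known function $f$, take $r_j=f(H)-f(H^{j\to0})$.

We divide the units into $D$ consecutive layers with no connections inside a layer. This is always possible, since a layer may be a single unit. Let $W_{ml}$ be the matrix of weights from layer $l$ to layer $m>l$. Any of these matrices may be nonzero. The letter $C$ denotes absolute constants that may change from line to line.

## 3 Algorithm

The eligibility of unit $k$ in REINFORCE is $H_k-p_k$. We replace it, in the messages between units, by a noisy version.

**Lemma 1.** *Given $H_k$ and $z_k$, let*

$$
\zeta_k=H_k-H_k'+\epsilon_k+\mathrm iY_k ,
$$

*where $H_k'\sim\mathrm{Bernoulli}(p_k)$, $\epsilon_k$ is a uniform sign, and $Y_k$ has density*

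$$
f_{z}(y)=\frac{1+1/\cosh z}{2\cosh(\pi y/2)}\left(1-\frac{\sin zy}{\sinh z\,\sinh(\pi y/2)}\right),\qquad z=z_k,
$$

*all independent. Here $f_z$, extended by continuity, is a probability density with $f_z(y)\le 2/\cosh(\pi y/2)$. We have $|\mathrm{Re}\,\zeta_k|\le2$, and for every real $t$,*

$$
\mathbb E[e^{t\zeta_k}\mid H_k,z_k]=\frac{\pi(H_k\mid z_k+t)}{\pi(H_k\mid z_k)}. \tag{2}
$$

The proof is in Appendix A.1. Differentiating (2) shows that $\zeta_k$ has conditional mean $H_k-p_k$. No real random variable satisfies (2), since the logarithm of its right side is strictly concave in $t$.

By (2), the factor $e^{-H_j\mathbf v_j\cdot\zeta}$ reweights an episode to one in which unit $j$ is silent. Such factors can be multiplied even when the units share children. They can, however, be very large for some units of a wide network, so the rule below also damps them.

Fix a constant $\eta>0$, and a constant $\delta_{kj}>0$ for each connection. Let $Z=\int_{\mathbb R}e^{-\eta\cosh\tau}\,d\tau$. Each unit draws $\zeta_j$ and a standard normal $\tau_j$. Given $(S,H)$, all these draws are independent of each other and of $(G,r)$. For $j=N,\dots,1$, with $k$ ranging over the children of $j$, unit $j$ computes

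$$
y_{kj}=d_{kj}\big(e^{w_{kj}\zeta_k/d_{kj}}-1\big),\qquad d_{kj}=\delta_{kj}+|w_{kj}|, \tag{3}
$$

$$
x_{kj}=(H_j+\mathrm i\tau_j)\,y_{kj}-H_jw_{kj}\zeta_k,\qquad X_j=\sum_kx_{kj}, \tag{4}
$$

$$
\kappa_j=\frac{\sqrt{2\pi}}{Z}\exp\!\Big(\frac{\tau_j^2}{2}-\eta\cos(H_j+\mathrm i\tau_j)\Big), \tag{5}
$$

$$
R_j=\kappa_j\Big(e^{X_j}r_j-\varphi(X_j)\sum_kx_{kj}R_k\Big),\qquad \varphi(x)=\frac{e^x-1}{x},\quad\varphi(0)=1. \tag{6}
$$

The reward of unit $j$ is the real part of $R_j$, and the unit learns by REINFORCE with step size $\alpha$:

$$
\Delta\mathbf w_j=\alpha\,\mathrm{Re}(R_j)\,(H_j-p_j)\,\mathbf u_j. \tag{7}
$$

Unit $j$ needs only its own variables, its outgoing weight, and the pair $(\zeta_k,R_k)$ from each child. The pseudo-code is in Appendix B.

To see the connection with Weight Maximization, take $r_j=0$ and expand (6) to first order in $\mathbf v_j$, with the messages held fixed. Appendix A.2 shows that $\mathbb E[\kappa_j\,\mathrm i\tau_j\mid H_j]=-H_j$. The first-order term therefore averages over $\tau_j$ to $H_j\sum_kw_{kj}\zeta_kR_k$. Averaging each $\zeta_k$ and taking the real part gives $\mathbf v_j\cdot\Delta\mathbf v_j/\alpha$, the reward of Chung (2022).

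### 3.1 Exact Goal Alignment

**Definition 1.** Integrable rewards $R_1,\dots,R_N$ are *exactly aligned* if, for every $j$, the quantity $\mathbb E[G-R_j\mid S,H_{\le j}]$ does not depend on $H_j$.

In words, the expected gain to a unit from firing equals the expected gain to the network, in every situation the unit can meet.

**Theorem 1.** *For every feedforward network of Bernoulli-logistic units, all weights, all direct rewards satisfying (1), and all positive constants $\eta,\delta_{kj}$, the rewards (6) are exactly aligned. Moreover:*

*(a) If unit $j$ alone changes its incoming weight, then $\mathbb E[\mathrm{Re}\,R_j]$ and $J$ change by the same amount. The same holds if it adopts any other policy that depends on $(S,H_{<j})$.*

*(b) The update (7) satisfies $\mathbb E[\Delta\mathbf w_j]=\alpha\nabla_{\mathbf w_j}J$.*

The proof is in Appendix A.2. Part (a) says that the competitive game is an exact potential game with potential $J$ (Monderer and Shapley 1996). It has the same Nash equilibria as the cooperative game, and every maximizer of $J$ is one of them. The statement covers changes of any size, so a unit that improves its own reward by some method other than REINFORCE also improves the return.

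### 3.2 Size of the Rewards

The broadcast reward $R_j=G$ is also exactly aligned, but it has $\|R\|^2=NG^2$. We now show that (6) avoids this growth.

**Definition 2.** A network is *$B$-bounded with profile $M$* if $M$ is a nonnegative, strictly lower triangular $D\times D$ matrix whose row sums and column sums are at most $B$, and $\|W_{ml}\|\le M_{ml}$ for all $l<m$.

For such a network we set $\delta_{kj}=M_{ml}/B$ for each connection from layer $l$ to layer $m$. Connections with $M_{ml}=0$ are absent.

**Theorem 2.** *There is an absolute constant $C_1$ with the following property. Let the network be $B$-bounded with profile $M$, choose $\delta_{kj}$ as above, and put $\eta=C_1(1+B^2)$ and $\lambda=e^{3\eta}$. Then*

$$
\mathbb E\big[\|R\|^2\mid S,H,G,r\big]\le K\|r\|^2,\qquad K:=\lambda^2\big\|(I-\lambda M)^{-1}\big\|^2. \tag{8}
$$

The proof is in Appendix A.3. Nothing is assumed about the biases, the weights from the state, or the widths of the layers.

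The constant $K$ has a familiar meaning. Consider a deterministic network with the same weights, activation slopes at most $\lambda$, and an objective with partial derivatives $r$. The norms $\rho_l$ of its backpropagated errors satisfy

$$
\rho_l\le\lambda\Big(\|r^{(l)}\|+\sum_{m>l}M_{ml}\,\rho_m\Big), \tag{9}
$$

where $r^{(l)}$ is the part of $r$ in layer $l$. Solving (9) gives the right side of (8). As far as this bound is concerned, the whole price of discrete units is a change of slope.

**Corollary 1.** *In the setting of Theorem 2:*

*(a) For every pattern of skip connections, $K\le\exp(CD(1+B^2))$.*

*(b) If $M_{ml}=B/D$ for all $l<m$, then $K\le\lambda^2e^{2\lambda B}$, whatever the width and depth.*

*(c) There is an absolute $c_0>0$ such that $B\le c_0$ implies $K\le C$, whatever the width, depth and pattern of connections.*

Since $|H_j-p_j|\le1$, the error signals $\mathrm{Re}(R_j)(H_j-p_j)$ also have total second moment at most $K\,\mathbb E\|r\|^2$. Averaging them over $n$ episodes estimates the gradient with respect to all $N$ biases with mean squared error at most $K\,\mathbb E\|r\|^2/n$. For the other weights, the signal is multiplied by $\mathbf u_j$, as in backpropagation, and the bound by $\max_j\|\mathbf u_j\|^2$.

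Aligned rewards cannot be smaller than the fluctuations of the return. Theorem 2 therefore also gives a statement about the network itself.

**Corollary 2.** *Fix the state, and let the network be $B$-bounded with profile $M$. For every $f:\{0,1\}^N\to\mathbb R$,*

$$
\mathrm{Var}\,f(H)\le K\sum_{j}\mathbb E\,\mathrm{Var}\big(f(H)\mid (H_k)_{k\ne j}\big).
$$

*Equivalently, single-site Gibbs sampling from the joint law of $H$ has spectral gap at least $1/(KN)$.*

Both corollaries are proved in Appendix A.4.

### 3.3 A Lower Bound

The slope $\lambda$ grows quickly with $B$. This growth is unavoidable.

**Theorem 3.** *For all $B\ge20$ and $D\ge2$, there are a $D$-layer network without skip connections, with all spectral norms at most $B$, and a nonconstant return $G=f(H)$, such that the following holds. With $r_j=f(H)-f(H^{j\to0})$, all exactly aligned rewards satisfy*

$$
\mathbb E\|R\|^2\ge\tfrac14\,e^{(D-1)B^2/600}\;\mathbb E\|r\|^2 .
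$$

The proof is in Appendix A.5. Thus Corollary 1(a) is optimal up to the constant in the exponent, and $\lambda$ cannot be replaced by $e^{o(B^2)}$.

## 4 Related Work

Teams of reinforcement learning units with a shared reward were studied by Barto (1985), Williams (1992) and Thomas (2011). Weight Maximization (Chung 2022) replaced the shared reward by private ones. The closest earlier result is Unbiased Weight Maximization (Chung 2023), which combines the fundamental theorem of calculus with a likelihood ratio over a unit's children. Our factor $\varphi$ plays the same role as its integral. That rule is proved unbiased for networks without skip connections, and its scaling with width is studied experimentally. Chung and Du (2026) stabilize the first-order rule by normalization and temperature control.

Among other estimators, the straight-through method (Bengio, Léonard and Courville 2013) and the path sample-analytic method (Shekhovtsov, Yanush and Flach 2020) take linear time but are biased in deep networks. Local expectation gradients (Titsias and Lázaro-Gredilla 2015) and Hindsight Network Credit Assignment (Young 2022) are unbiased. The latter multiplies the global return by a likelihood ratio of the children and has variance at most that of REINFORCE. The unbiased estimator of Tokui and Sato (2017) has quadratic cost in deep networks. We know of no earlier exact rule that allows arbitrary skip connections and has a second moment bounded uniformly in width and depth under spectral-norm assumptions.

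Several of our ingredients have older sources. Definition 1 is the principle behind Groves mechanisms (Groves 1973) and difference rewards (Wolpert and Tumer 2001). Imaginary noise is used to cancel the effect of real noise in measurement-error models (Stefanski 1989). Balancing importance weights between two distributions goes back to Bennett (1976). Scales of Hilbert norms in which multiplication is bounded are used in white noise analysis (Våge 1996). The example in Theorem 3 is recursive majority on a broadcast tree (Mossel 1998). Corollary 2 is a directed analogue of the spectral condition for Ising models (Eldan, Koehler and Zeitouni 2022), but it does not require the weights to be small.

## 5 Examples

**One skip connection.** Take three units with $w_{21}=w_{31}=w_{32}=1$, zero biases, and $G=H_3$. Let $\sigma$ be the sigmoid, and put $f_h(u)=\sigma(u+h)$. The true gain from the firing of unit 1 is

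$$
\int_0^1\big[\sigma'(f_1-f_0)+\sigma f_1'+(1-\sigma)f_0'\big]\,du .
$$

Now apply the formula of Chung (2023) to this network, outside the setting for which it was derived. When $H_1=1$, the mean reward of unit 2 given $H$ is $H_2H_3\,(1-f_0(1)/f_1(1))$. Unit 1 reuses this reward at the counterfactual output $u$. Its gain therefore has $f_1(u)f_0(1)/f_1(1)$ in place of the first $f_0(u)$ above, and the error is

$$
\int_0^1\sigma'(u)f_1(u)\left[\frac{f_0(u)}{f_1(u)}-\frac{f_0(1)}{f_1(1)}\right]du .
$$

This is strictly negative, because $f_0/f_1$ is strictly increasing. The rewards (6) have no such error.

**Standard initialization.** An $n\times n$ matrix with independent $\mathcal N(0,1/n)$ entries has absolute row sums of order $\sqrt n$, but spectral norm at most $3$ with high probability. Networks of fixed depth built from such matrices therefore have a constant $K$ that is independent of $n$.

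**Residual networks.** Suppose that layer $l$ adds $U_lH^{(l)}/D$ to a real-valued stream, and that layer $m$ reads the stream through a matrix $V_m$. Then $W_{ml}=V_mU_l/D$, and Corollary 1(b) applies whenever $\|V_m\|\|U_l\|\le B$. The rule works with the matrices $W_{ml}$. Its cost is thus that of the equivalent densely connected network, which exceeds the cost of the factored forward pass.

## 6 Future Work and Conclusion

Several questions remain. The constant in Corollary 1(b) is doubly exponential in $B^2$, and Theorem 3 does not show that this is necessary. We do not know whether a small spectral norm of the whole weight matrix suffices for a depth-independent bound. It is also open whether exact alignment is possible when a unit observes only the change in its outgoing weight.

We have shown that, for Bernoulli-logistic units, the approximate agreement between self-interest and the common goal can be made exact on every feedforward graph. The rewards that achieve this are local, and they obey the usual stability bound of backpropagation with a slope of optimal exponential order.

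## A. Proof

### A.1 Proof of Lemma 1

We drop the index $k$. Since $|\sin zy|\le|zy|$, $|\sinh z|\ge|z|$ and $|\sinh(\pi y/2)|\ge\pi|y|/2$, the fraction inside the parentheses of $f_z$ has absolute value at most $2/\pi$. Hence $0<f_z(y)\le2/\cosh(\pi y/2)$.

We use two standard Fourier transforms (Gradshteyn and Ryzhik 2007, §§3.981–3.983):

$$
\frac1{2\pi}\int_{\mathbb R}\frac{\cos ty}{\cosh t}\,dt=\frac1{2\cosh(\pi y/2)},\qquad
\frac1{2\pi}\int_{\mathbb R}\frac{\cos ty}{\cosh t+\cosh z}\,dt=\frac{\sin zy}{\sinh z\,\sinh\pi y}.
$$

Fourier inversion gives

$$
\int e^{\mathrm ity}f_z(y)\,dy=\frac{1+\cosh z}{\cosh z}\left(\frac1{\cosh t}-\frac1{\cosh t+\cosh z}\right)=\frac{1+\cosh z}{\cosh t\,(\cosh t+\cosh z)} .
$$

This equals $1$ at $t=0$, so $f_z$ is a probability density. Direct calculation shows that

$$
(1-p+pe^t)(1-p+pe^{-t})=\frac{\cosh t+\cosh z}{1+\cosh z}.
$$

Since $\mathbb Ee^{-tH'}=1-p+pe^{-t}$ and $\mathbb Ee^{t\epsilon}=\cosh t$, we obtain

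$$
\mathbb E[e^{t\zeta}\mid H,z]=\frac{e^{tH}}{1-p+pe^t}=\frac{\pi(H\mid z+t)}{\pi(H\mid z)}.
$$

The bound on the real part is immediate. ∎

### A.2 Proof of Theorem 1

Fix the state. Put $\Lambda_k=2+|Y_k|\ge|\zeta_k|$ and $T_j=1+|\tau_j|$. Since $|w_{kj}|\le d_{kj}$ and $|\mathrm{Re}\,\zeta_k|\le2$, we have $|y_{kj}|\le e^2|w_{kj}|\Lambda_k$ and $|y_{kj}|\le(1+e^2)d_{kj}$. Hence

$$
|x_{kj}|\le11\,T_j|w_{kj}|\Lambda_k,\qquad \mathrm{Re}\,x_{kj}\le11\,T_jd_{kj}. \tag{10}
$$

Next, $\mathrm{Re}\cos(h+\mathrm i\tau)=\cos h\cosh\tau\ge\frac12\cosh\tau$ for $h\in[0,1]$, and $Z\ge2e^{-2\eta}$. Hence

$$
|\kappa_j|\le2\exp\!\big(2\eta+\tfrac12\tau_j^2-\tfrac12\eta\cosh\tau_j\big). \tag{11}
$$

By (10), (11) and induction, $|R_j|$ is at most $\|r\|$ times a polynomial in the $\Lambda_k$. This justifies the interchanges of expectations, integrals and derivatives below. Note also that $R_j$ does not involve $\zeta_k$ for $k\le j$, or $\tau_k$ for $k<j$.

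**Step 1: the damping factor does not depend on $H_j$.** For $y\in\mathbb C$, let

$$
\Psi(y)=Z^{-1}\int_{\mathbb R}e^{\mathrm i\tau y-\eta\cosh\tau}\,d\tau .
$$

The function $\theta\mapsto e^{\theta y-\eta\cos\theta}$ is entire and decays doubly exponentially in the strip $0\le\mathrm{Re}\,\theta\le1$. By Cauchy's theorem, its integrals over the two boundary lines agree. Thus, for both values of $H_j$,

$$
\mathbb E_{\tau_j}\big[\kappa_je^{(H_j+\mathrm i\tau_j)y}\big]=\Psi(y).
$$

Since $\Psi(0)=1$ and $\Psi'(0)=0$, we get $\mathbb E_{\tau_j}[\kappa_j]=1$ and $\mathbb E_{\tau_j}[\kappa_j\mathrm i\tau_j]=-H_j$. With $y_j=\sum_ky_{kj}$, we also get

$$
\mathbb E_{\tau_j}\big[\kappa_je^{X_j}\big]=e^{-H_j\mathbf v_j\cdot\zeta}\,\Psi(y_j). \tag{12}
$$

**Step 2: a class of test functions.** Let $\mathcal T_j=\{t\in\mathbb R^N:t_1=\dots=t_j=0\}$. Let $\mathcal E_j$ be the set of functions $\int e^{t\cdot\zeta}\mu(dt)$, where $\mu$ is a complex measure on $\mathcal T_j$ with $\int e^{2\|t\|_1}\,d|\mu|<\infty$.

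These measures form a Banach algebra under convolution. So $\mathcal E_j$ is closed under products, exponentials and absolutely convergent integrals. It contains $y_j$, and $e^{\theta y_j}$ has norm at most $e^{c|\theta|}$ for some $c$ depending on the weights. Therefore $\Psi(y_j)\in\mathcal E_j$. For fixed $H_j$ and $\tau_j$, we also have $\varphi(X_j)=\int_0^1e^{sX_j}ds\in\mathcal E_j$.

We prove the following statement by downward induction on $j$.

> $P(j)$: for every $t\in\mathcal T_j$, the quantity $\mathbb E[(G-R_j)e^{t\cdot\zeta}\mid H_{\le j}]$ does not depend on $H_j$.

The case $t=0$ is exact alignment.

**Step 3: a child's reward can stand in for $G$.** Let $k>j$, assume $P(k)$, and let $t\in\mathcal T_j$. Given $H_{\le k}$, the variables $\zeta_1,\dots,\zeta_k$ are independent of each other and of $(G,R_k,\zeta_{>k})$. By (2) and $P(k)$,

$$
\mathbb E[(G-R_k)e^{t\cdot\zeta}\mid H_{\le k}]=b(H_{<k})\prod_{j<k'\le k}\frac{\pi(H_{k'}\mid z_{k'}+t_{k'})}{\pi(H_{k'}\mid z_{k'})},
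$$

where the function $b$ depends on $t$ only through $t_{>k}$. Average over $H_k$ given $H_{<k}$. Only the factor $k'=k$ involves $H_k$, and it averages to $1$. Hence $\mathbb E[(G-R_k)e^{t\cdot\zeta}\mid H_{\le j}]$ does not depend on $t_k$.

Taking a difference or a derivative in $t_k$ therefore gives zero. Given $H_j$ and $\tau_j$, the variable $x_{kj}$ is a linear combination of $e^{w_{kj}\zeta_k/d_{kj}}-1$ and $\zeta_k$. Integrating over $t$, we conclude that

$$
\mathbb E\big[(G-R_k)\,x_{kj}\,F\mid H_{\le j},\tau_j\big]=0\qquad\text{for all }F\in\mathcal E_j. \tag{13}
$$

**Step 4: the induction step.** Since $X_j\varphi(X_j)=e^{X_j}-1$, equation (6) can be written as

$$
G-R_j=(1-\kappa_j)G+\kappa_je^{X_j}(G-r_j)-\kappa_j\varphi(X_j)\sum_kx_{kj}(G-R_k).
$$

Multiply by $e^{t\cdot\zeta}$ with $t\in\mathcal T_j$, and condition on $H_{\le j}$. The first term vanishes because $\kappa_j$ has mean one. The last term vanishes by (13), and it is empty when $j=N$. By (12), what remains is

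$$
\mathbb E\big[(G-r_j)\,e^{-H_j\mathbf v_j\cdot\zeta}\,\Psi(y_j)e^{t\cdot\zeta}\mid H_{\le j}\big].
$$

The function $\Psi(y_j)e^{t\cdot\zeta}$ lies in $\mathcal E_j$, with a measure that does not depend on $H_j$. So it suffices to replace it by $e^{t'\cdot\zeta}$ with $t'\in\mathcal T_j$. By (2), the expectation then equals

$$
\sum_{h_{>j}}\mathbb E\big[G-r_j\mid H=(H_{\le j},h_{>j})\big]\prod_{k>j}\pi\big(h_k\mid z_k-w_{kj}H_j+t'_k\big),
$$

where $z_k$ is evaluated at $(H_{\le j},h_{>j})$. The first factor does not depend on $H_j$, by (1). Neither does $z_k-w_{kj}H_j$. This proves $P(j)$.

**Step 5: consequences.** Write $\mathbb E[G-R_j\mid S,H_{\le j}]=b_j(S,H_{<j})$. Given $(S,H_{\le j})$, the law of $(G,R_j)$ does not involve the policy of unit $j$. The law of $(S,H_{<j})$ does not involve it either. So $J-\mathbb E[\mathrm{Re}\,R_j]=\mathbb E[\mathrm{Re}\,b_j]$ is unchanged when unit $j$ changes its policy, which proves (a).

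Finally, $\mathbb E[b_j\,(H_j-p_j)\mathbf u_j]=0$. Thus (7) has the same mean as $\alpha G(H_j-p_j)\mathbf u_j$, which is $\alpha\nabla_{\mathbf w_j}J$ by the likelihood-ratio identity. This proves (b). ∎

### A.3 Proof of Theorem 2

Condition on $S,H,G,r$ and on all the $\tau_j$. The only remaining randomness is in the independent variables $\zeta_k$.

The same $\zeta_k$ can enter the rewards of every earlier layer, so we cannot argue by independence across layers. We use instead a scale of Hilbert norms. Each layer uses up a share $\delta_{kj}$ of the scale, and these shares sum to at most one.

**Step 1: norms for one variable.** Consider functions of a single $\zeta=\zeta_k$, and write $\Lambda=\Lambda_k\ge2$. Since $3/2<\pi/2$, Lemma 1 gives

$$
\mathbb E[\Lambda^4e^{3\Lambda/2}]\le C. \tag{14}
$$

For $a\in[0,1]$, define

$$
|f|_a^2=\mathbb E\big[|f|^2e^{a\Lambda}\big],\qquad \|f\|_a^2=|\mathbb Ef|^2+|f-\mathbb Ef|_a^2 .
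$$

The norm $\|\cdot\|_a$ is a Hilbert norm, and by (14) it is equivalent to $|\cdot|_a$ with absolute constants. It is nondecreasing in $a$, equals the $L^2$ norm at $a=0$, and satisfies $\|1\|_a=1$.

**Lemma 2.** *Let $0\le a<a+\delta\le1$ and $\omega\ge0$. Suppose that*

$$
|g|\le e^{\omega+\delta\Lambda/4},\qquad|\mathbb Eg|\le e^\omega,\qquad|g-1|_1\le b .
$$

*Then $\|gf\|_a\le(e^\omega+Cb^2/\delta)\,\|f\|_{a+\delta}$ for all $f$.*

*Proof.* Put $f_1=f-\mathbb Ef$, $s_1=|\mathbb Ef|$ and $s_2=|f_1|_{a+\delta}$. We have $|\mathbb E[gf_1]|=|\mathbb E[(g-1)f_1]|\le bs_2$. Therefore

$$
|\mathbb E[gf]|\le e^\omega s_1+bs_2 .
$$

Since $\Lambda\ge2$, we have $|gf_1|_a\le e^{\omega-\delta/2}s_2\le(e^\omega-\delta/4)s_2$. Also $|g-\mathbb Eg|_a\le Cb$. Now

$$
gf-\mathbb E[gf]=gf_1+(g-\mathbb Eg)\,\mathbb Ef-\mathbb E[gf_1],
$$

so with $b'=Cb\ge b$,

$$
|gf-\mathbb E[gf]|_a\le b's_1+(e^\omega-\delta/4+b')s_2 .
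$$

It remains to bound the norm of the nonnegative symmetric matrix

$$
\begin{pmatrix}e^\omega&b'\\ b'&e^\omega-\delta/4+b'\end{pmatrix}.
$$

This norm is the maximum of its quadratic form over nonnegative unit vectors $(c_1,c_2)$. The form is at most $e^\omega+3b'c_2-\delta c_2^2/4\le e^\omega+9b'^2/\delta$. ∎

**Step 2: one synapse.** Fix a connection and drop its indices. Put $q=y-w\zeta$. Then

$$
x=\mathrm i\tau w\zeta+(H+\mathrm i\tau)q,\qquad|q|\le C\,\frac{w^2}{\delta}\,\Lambda^2, \tag{15}
$$

where $H$ and $\tau$ belong to the parent. The bound follows from Taylor's theorem, using $|w|\le d$ and $d\ge\delta$. We claim that, for $s\in[0,1]$ and $0\le a\le1-\delta$,

$$
\|e^{sx}f\|_a\le\exp\!\big(CT^3w^2/\delta\big)\,\|f\|_{a+\delta}. \tag{16}
$$

If $11T|w|\le\delta/4$, the first bound in (10) gives $\mathrm{Re}\,x\le\delta\Lambda/4$. Otherwise $\delta<44T|w|$ and $d<45T|w|$, so the second bound in (10) gives

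$$
\mathrm{Re}\,x\le CT^2|w|\le CT^3w^2/\delta .
$$

In both cases, $g=e^{sx}$ satisfies $|g|\le e^{\omega_0+\delta\Lambda/4}$ with $\omega_0=CT^3w^2/\delta$.

Next, $|g-1|\le|x|\max(1,|g|)$. By (10) and (14), this gives $|g-1|_1\le CT|w|e^{\omega_0}$.

By (2), both $\mathbb E\zeta$ and $\mathbb Eq$ are real. So (15) gives $|\mathrm{Re}\,\mathbb Ex|\le|\mathbb Eq|\le Cw^2/\delta$. We now use the inequalities $|1+c|\le1+\mathrm{Re}\,c+|c|^2/2$ and $|e^c-1-c|\le\frac12|c|^2\max(1,|e^c|)$, valid for all complex $c$. They give

$$
|\mathbb Eg|\le|1+s\,\mathbb Ex|+\mathbb E|e^{sx}-1-sx|\le1+C\omega_0e^{\omega_0}\le e^{C\omega_0}.
$$

Lemma 2 bounds the norm of multiplication by $g$ by $e^{C\omega_0}+C\omega_0e^{2\omega_0}$, which is at most $e^{C\omega_0}$ with a larger constant. This proves (16).

**Step 3: one unit.** For a unit $k$ in layer $m$, put

$$
a_k(l)=\sum_{l'<l}M_{ml'}/B .
$$

This lies in $[0,1]$ by the bound on the row sums of $M$. Let $\|\cdot\|_{(l)}$ be the Hilbert tensor product of the norms $\|\cdot\|_{a_k(l)}$ over all $k$. These norms are nondecreasing in $l$ and dominate the $L^2$ norm. If $F$ does not involve $\zeta_k$, then

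$$
\|f(\zeta_k)F\|_{(l)}=\|f\|_{a_k(l)}\,\|F\|_{(l)}. \tag{17}
$$

Let $j$ be a unit in layer $l$. For each child $k$, we have $a_k(l+1)-a_k(l)=\delta_{kj}$. Each column of $W_{ml}$ has norm at most $M_{ml}$, so the bound on the column sums of $M$ gives

$$
\sum_k\frac{w_{kj}^2}{\delta_{kj}}\le B\sum_mM_{ml}\le B^2 .
$$

Multiplication by $e^{sX_j}=\prod_ke^{sx_{kj}}$ is a tensor product of operators, and the norm of such a product is the product of the norms. By (16),

$$
\|e^{sX_j}F\|_{(l)}\le e^{CB^2T_j^3}\,\|F\|_{(l+1)}.
$$

Integrating over $s$ gives the same bound for $\varphi(X_j)$.

Since $T_j^3\le C\cosh\tau_j$, inequality (11) shows that, for $C_1$ large enough and every value of $\tau_j$,

$$
|\kappa_j|\,T_j\,e^{CB^2T_j^3}\le2e^{2\eta}.
$$

Insert (15) into (6), and apply (17) to the products $q_{kj}R_k$. This is allowed because $R_k$ does not involve $\zeta_k$. We obtain

$$
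\|R_j\|_{(l)}\le2e^{2\eta}\bigg(|r_j|+\Big\|\sum_kw_{kj}\zeta_kR_k\Big\|_{(l+1)}+C\sum_k\frac{w_{kj}^2}{\delta_{kj}}\|R_k\|_{(l+1)}\bigg). \tag{18}
$$

**Step 4: one layer.** Define $\rho_l^2=\sum_{j\in\text{layer }l}\|R_j\|_{(l)}^2$. We take the Euclidean norm of (18) over $j$ in layer $l$, splitting both sums according to the layer $m$ of $k$.

For elements $F_k$ of any Hilbert space, indexed by layer $m$,

$$
\sum_{j}\Big\|\sum_{k}w_{kj}F_k\Big\|^2\le\|W_{ml}\|^2\sum_k\|F_k\|^2 .
$$

By (14), (17) and monotonicity of the norms, $\|\zeta_kR_k\|_{(l+1)}\le C\|R_k\|_{(m)}$. The first sum therefore contributes at most $C\sum_mM_{ml}\rho_m$.

For the second sum, the block $(w_{kj}^2/\delta_{kj})$ has all row and column sums at most $M_{ml}^2\cdot B/M_{ml}=BM_{ml}$. Its spectral norm is then at most $BM_{ml}$, so the second sum contributes at most $CB\sum_mM_{ml}\rho_m$.

Increase $C_1$ so that $Ce^{2\eta}(1+B)\le e^{3\eta}=\lambda$. We have then shown that the $\rho_l$ satisfy (9). The matrix $M$ is nonnegative and nilpotent, so iterating (9) gives

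$$
\|\rho\|\le\lambda\|(I-\lambda M)^{-1}\|\,\|r\| .
$$

Finally, $\mathbb E_\zeta\|R\|^2\le\|\rho\|^2$, and averaging over the $\tau_j$ proves (8). ∎

### A.4 Proof of Corollaries 1 and 2

We have $(I-\lambda M)^{-1}=\sum_{n<D}\lambda^nM^n$. The spectral norm of a nonnegative matrix is at most its largest row or column sum, so $\|M\|\le B$. This gives (a). It also gives (c), because $\lambda B\le1/2$ once $B\le c_0:=e^{-6C_1}/2$.

In case (b), every row or column sum of $M^n$ is at most $(B/D)^n\binom Dn\le B^n/n!$. Hence $\|(I-\lambda M)^{-1}\|\le e^{\lambda B}$. This proves Corollary 1.

Now fix the state, let $G=f(H)$, and let $R$ be any exactly aligned rewards. By Definition 1,

$$
\mathbb E[f\mid H_{\le j}]-\mathbb E[f\mid H_{<j}]=\mathbb E[R_j\mid H_{\le j}]-\mathbb E[R_j\mid H_{<j}].
$$

The right side has second moment at most $\mathbb E|R_j|^2$. The left sides are orthogonal and sum to $f-\mathbb Ef$. Therefore

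$$
\mathrm{Var}\,f(H)\le\mathbb E\|R\|^2. \tag{19}
$$

The direct rewards $r_j=f(H)-\mathbb E[f\mid(H_k)_{k\ne j}]$ satisfy (1). Combining (19) with Theorems 1 and 2 proves the inequality in Corollary 2. The sum on its right side is $N$ times the Dirichlet form of single-site Gibbs sampling, which gives the spectral gap. ∎

### A.5 Proof of Theorem 3

Let $n$ be the largest odd integer not exceeding $B^2/100$. Then $n\ge3$ and $n\ge B^2/200$. Take the complete $n$-ary tree with $D$ levels, directed away from the root. The root has $z=0$, and every other unit has $z=10H_{\mathrm{parent}}-5$.

Each weight matrix has orthogonal columns of norm $10\sqrt n\le B$. Each unit disagrees with its parent with probability $\sigma(-5)<1/100$.

Define the *vote* of a leaf to be its output, and the vote of any other unit to be the majority of its children's votes. Let $f=\pm1$ according to the vote of the root. By symmetry, $\mathrm{Var}\,f=1$.

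We claim that, given a unit's output, its vote differs from that output with probability at most $1/100$. This is clear for leaves. If it holds for the children of a unit, their votes differ from the unit's output independently, each with probability at most $1/50$. The majority then differs with probability at most $2^n50^{-(n+1)/2}<1/100$, which proves the claim.

Only leaves have nonzero direct rewards. A leaf can have $r_j\ne0$ only if, at each of its $D-1$ ancestors, the other $n-1$ votes are tied. Given the outputs along the path to the leaf, these events are independent. Each has probability at most $2^{n-1}50^{-(n-1)/2}=0.08^{(n-1)/2}$. Since $|r_j|\le2$,

$$
\mathbb E\|r\|^2\le4\big(n\cdot0.08^{(n-1)/2}\big)^{D-1}\le4e^{-n(D-1)/3}\le4e^{-(D-1)B^2/600}.
$$

The middle inequality holds at $n=3$, where $0.24<e^{-1}$. Each step $n\to n+2$ multiplies $n\cdot0.08^{(n-1)/2}$ by less than $e^{-2/3}$, so it holds for all odd $n\ge3$. By (19), all exactly aligned rewards have $\mathbb E\|R\|^2\ge1$. ∎

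## B. Algorithms

**Algorithm 1: Exactly aligned rewards.** The parameters are $\alpha$, $\eta$ and the $\delta_{kj}$. For each episode:

1. Observe $S$ and sample $H_1,\dots,H_N$ in order.
2. Act, observe $G$, and form the direct rewards $r$.
3. For each unit $j$, draw $\tau_j$ and $\zeta_j$. The variable $Y_j$ can be drawn by rejection from the density $1/(2\cosh(\pi y/2))$, with at most four trials on average.
4. For $j=N,\dots,1$, receive $(\zeta_k,R_k)$ from each child, compute $R_j$ by (3)–(6), and send $(\zeta_j,R_j)$ to the parents.
5. Update every unit by (7).

The expected number of arithmetic operations and elementary function evaluations is linear in the number of units and connections.
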